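# Minimax Rates for Differentially Private Functional Linear Regression: From Two Points per Curve to Full Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax prediction risk of functional linear regression under $\rho$-zero-concentrated differential privacy. Each of $n$ Gaussian curves with unknown covariance is observed either in full or at $m\ge2$ independent random points with noise. Under full observation and smoothness $r$, the risk has exact order $n^{-r/(r+1)}+(\rho n^2)^{-r/(r+2)}$. This removes both the logarithmic factor and the eigenvalue assumption from the theorem of Li and Cai (2025). Under discrete observation their bound does not tend to zero for bounded $m$, and it has no matching lower bound. We show that for every $m\ge2$ the minimax risk is a sum of five terms. Three are determined up to constants and two up to logarithmic factors.

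One of the five terms arises only when the curves are sparsely sampled, privacy is required, and the covariance is unknown. The estimator combines private preconditioning with a bounded, nearly unbiased estimating equation. The lower bound moves the covariance and the slope together while their product stays fixed.

## 1 Introduction

Longitudinal medical records and wearable devices describe each person by a curve. Such curves are useful for prediction, and they can also identify the people who supply them. Differential privacy (DP) [Dwork et al., 2006] limits what an analysis reveals about any one person. It is natural to ask how much accuracy this protection costs, and how the cost depends on the number of measurements per person.

Li and Cai [2025] studied this question for functional linear regression (FLR). They found the minimax rate for fully observed curves up to a logarithmic factor, and gave an upper bound for discretely observed curves. Two obstacles stand in the way of sharp rates.

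- *Bias from discretization and clipping.* Regressing on estimated basis scores leaves a bias that does not decrease with $n$. Clipping the residuals adds a second bias, unless the clipping level grows.
- *Covariance below the noise level.* For small $m$, the relevant eigenvalues of the covariance are far below the error $1/m$ in the scores. Whitening the scores then leaves an ill-conditioned problem.

We overcome both obstacles and prove matching lower bounds.

### 1.1 Problem Formulation

The model is

$$y=\int_0^1X(t)\beta^*(t)\,dt+\varepsilon,\tag{1}$$

where $X$ is a jointly measurable centered Gaussian process with covariance operator $\Sigma$. We observe $n$ independent records. Under *discrete observation* a record is

$$Z=\big(y,(z_l,t_l)_{l=1}^m\big),\qquad z_l=X(t_l)+\xi_l,$$

where the $t_l$ are i.i.d. uniform on $[0,1]$ and the $\xi_l$ are i.i.d. The process, the times and the errors are mutually independent. The errors $\varepsilon,\xi_l$ are centered with $\psi_2$-norm at most $\sigma$, and their laws are otherwise unknown. Under *full observation* a record is $Z=(y,X)$, and we write $m=\infty$.

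Fix an orthonormal basis $(e_j)_{j\ge1}$ of $L^2[0,1]$ and identify functions with their coefficient sequences. For $r\ge1$ and $\kappa\in(1,\infty]$, let $\mathcal P(r,\kappa)$ consist of the models with $\sup_t\mathbb EX(t)^2\le1$ such that, for all $q\ge1$,

$$\|\beta^*\|\le R,\qquad \langle\beta^*_{>q},\Sigma\beta^*_{>q}\rangle\le C_0q^{-r},\tag{2}$$

$$\lambda_{\min}(\Sigma_{\le q})\ge c_0q^{-\kappa}.\tag{3}$$

For $\kappa=\infty$, condition (3) is omitted. Conditions (2) and (3) are the function class and Assumption 3.3 of Li and Cai [2025]. For their continuous covariances, our variance bound is a normalization.

The loss of a predictor $\hat\zeta$ is $\mathcal R(\hat\zeta)=\mathbb E_{X_{\rm new}}[\hat\zeta(X_{\rm new})-\langle X_{\rm new},\beta^*\rangle]^2$. We identify a slope estimate $\hat\beta$ with the predictor $\langle\cdot,\hat\beta\rangle$.

**Definition 1.1** (Bun and Steinke, 2016). An algorithm $M$ is $\rho$-zCDP if $D_\alpha(M(S)\|M(S'))\le\rho\alpha$ for all $\alpha>1$ and all data sets $S,S'$ that differ in one whole record. Here $D_\alpha$ is the Rényi divergence.

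We study

$$\mathfrak M(n,m,\rho)=\inf_{\hat\zeta\ \rho\text{-zCDP}}\ \sup_{\mathcal P(r,\kappa)}\mathbb E\,\mathcal R(\hat\zeta).$$

### 1.2 Our Contribution

Throughout, $0<\rho\le1$ and

$$N=\rho n^2\ge1,\qquad s=\min(\kappa,r),\qquad \ell=\log(3+N).$$

Define

$$\Phi(x)=n^{-\frac r{r+1}}+(nm)^{-\frac r{r+s+1}}+N^{-\frac r{r+2}}+\Big(\frac{Nm}x\Big)^{-\frac r{r+s+2}}+\Big(\frac{Nm^3}x\Big)^{-\frac r{2s+3}},\tag{4}$$

where the terms containing $m$ vanish for $m=\infty$. Our main result is that

$$\Phi(1)\lesssim\mathfrak M(n,m,\rho)\lesssim\Phi(\ell^6)\qquad\text{for all }2\le m\le\infty.\tag{5}$$

It holds for the Fourier basis and for compactly supported wavelet bases. The lower bound requires $c_0$ to be small enough; some such condition is needed for the class to be nonempty. The result has three consequences.

1. **Full observation.** Theorem 3.4 of Li and Cai [2025] gives $n^{-r/(r+1)}+N^{-r/(r+2)}(\log n)^{2r/(r+2)}$ under (3). We obtain the exact order, with no logarithm and without (3).
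2. **Discrete observation.** Their Theorem 3.8 adds the term $(m/\log n)^{-r/\kappa}$ and assumes Sobolev sample paths. We obtain the optimal exponents for every $m$ without path smoothness. Two points per curve already give a polynomial rate in $N$.
3. **Unknown covariance.** The last term of (4) can dominate when $r<s+1$. It disappears if $\Sigma$ is known or if $\rho=1$. Privacy can therefore make ignorance of the covariance polynomially costly.

### 1.3 Related Work

**Differential privacy.** Efficient private regression with exactly observed vector covariates is studied by Cai et al. [2021], Brown et al. [2024] and Anderson et al. [2025], among others. Our preconditioner is the recursion of Kamath et al. [2019], in the regularized form of Li and Cai [2025], with unequal batch sizes. We use noisy gradient steps [Bassily et al., 2014] with the averaging weights of Lacoste-Julien et al. [2012]. The idea that noise calibrated to variance permits reuse of a sample is due to Feldman and Steinke [2018]. Our lower bounds combine the score attack of Cai et al. [2023] with the van Trees inequality [Gill and Levit, 1995]. Perturbing the covariance together with the coefficient is familiar from regression with unknown design [Cai and Guo, 2017].

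**Functional linear regression.** Without privacy, the first term of (4) is classical [Cai and Yuan, 2012]. Yan and Yao [2026a] established rates of the form of the first two terms for discretely observed curves in a reproducing kernel framework. Yan and Yao [2026b] attain them by principal components, and describe related work of Cai and Li for trigonometric eigenfunctions. Like Yan and Yao, we remove the discretization bias by multiplying only measurements taken at different times.

**Private functional data analysis.** Xue et al. [2024] and Cai et al. [2024] treat private estimation of a mean function from discretely observed curves. The former also treat varying coefficient models. The rates of Xue et al. have four terms, one for each combination of sparse or dense with private or non-private. The fifth term of (4) has no counterpart there. To our knowledge, Li and Cai [2025] give the best previous bounds for private FLR.

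### 1.4 Organization of the Paper

Section 2 develops two finite-dimensional tools. Section 3 presents the estimator and the minimax bounds, and Section 4 discusses what remains open. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm, and $\|x\|_V^2=\langle x,Vx\rangle$. For a random vector, $|U|_q=(\mathbb E\|U\|^q)^{1/q}$. The subscripts $\le q$ and $>q$ select coordinates, and $M_+$ is the positive part of a symmetric matrix $M$. Constants in Section 2 and Appendix A are absolute. Elsewhere they may depend on $r,\kappa,R,C_0,c_0,\sigma$ and the basis, but never on $n,m,\rho$.

## 2 Differentially Private Estimating Equations under General Covariance

### 2.1 General DP Mechanisms

We use the following standard facts [Bun and Steinke, 2016].

**Lemma 2.1.** *Adding $N(0,\Delta^2I/(2\rho))$ noise to a statistic of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP. Post-processing preserves zCDP, and budgets add under adaptive composition. Adaptively chosen $\rho$-zCDP algorithms applied to fixed disjoint batches are jointly $\rho$-zCDP. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

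### 2.2 Covariance Matrix Estimation

Let $x_1,\dots,x_n$ be i.i.d. copies of $x\in\mathbb R^p$, and let $\Gamma=\mathbb Exx^\top$.

> **Algorithm 1: Private Preconditioner with Unequal Batches**
>
> **Input:** levels $\tau_j=2^{-j}\tau_0$ for $0\le j\le J$; thresholds $D_0,\dots,D_{J-1}\ge1$ with sum $\bar D$; budget $\rho$.
>
> Form disjoint batches of sizes $n_j=\lfloor nD_j/\bar D\rfloor$, and set $S_0=\tau_0I$.
>
> For $j=0,\dots,J-1$, put $A_j=S_j^{-1/2}$ and compute
> $$M_j=\frac1{n_j}\sum_{i\in\text{batch }j}A_jx_ix_i^\top A_j\mathbf 1\{\|A_jx_i\|^2\le D_j\}+\frac{\sqrt2D_j}{n_j\sqrt\rho}W_j,$$
> $$S_{j+1}=A_j^{-1}(M_j)_+A_j^{-1}+\tau_{j+1}I.$$
> Here $W_j$ is symmetric, with independent standard normal entries on and above the diagonal.
>
> **Return** $A=S_J^{-1/2}$.

**Theorem 2.2.** *Let $n\ge C\bar D\sqrt{p/\rho}$ for a large absolute constant $C$. Algorithm 1 is $\rho$-zCDP, and $\|A\|^2\le1/\tau_J$ always. Suppose that $\Gamma\preceq\tau_0I$ and that, for every $j<J$ and every $B\succ0$ with $B(\Gamma+\tau_jI)B\preceq2I$,*

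$$\mathbb E\big[\|Bx\|^2\mathbf 1\{\|Bx\|^2>D_j\}\big]\le1/36.\tag{6}$$

*Then, with probability at least $1-4Jpe^{-\sqrt p}$,*

$$\tfrac23I\preceq A(\Gamma+\tau_JI)A\preceq2I.$$

### 2.3 Noisy Iteration for Estimating Equations

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, with $n\ge2$. Let $\Theta\subset\mathbb R^p$ be compact and convex. Let $g(\theta,z)\in\mathbb R^p$ be measurable, with $\|g(\theta,z)\|\le G$ for all $\theta\in\Theta$ and all $z$. The function $g$ need not be continuous or a gradient.

> **Algorithm 2: Noisy Iteration with a Variance Floor**
>
> **Input:** $g,\Theta,G$; parameters $\mu,v>0$; budget $\rho$.
>
> Set $\sigma_{\rm w}^2=v+2G^2/(\rho n)$ and fix $\theta_1\in\Theta$.
>
> For $t=1,\dots,n$, draw $W_t\sim N(0,I_p)$ and compute
> $$\tilde g_t=\frac1n\sum_{i=1}^ng(\theta_t,Z_i)+\sigma_{\rm w}W_t,\qquad\theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t-\frac{2\tilde g_t}{\mu(t+1)}\Big).$$
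>
> **Return** $\bar\theta=\frac2{n(n+1)}\sum_{t=1}^nt\theta_t$.

**Theorem 2.3.** *Algorithm 2 is $\rho$-zCDP. Suppose there are $\theta^\circ\in\Theta$, $V\succeq\mu I$ and $\Delta\ge0$ such that, for all $\theta\in\Theta$,*

$$\langle\mathbb Eg(\theta,Z),\theta-\theta^\circ\rangle\ge\|\theta-\theta^\circ\|_V^2-\Delta,\qquad\mathbb E\,g(\theta,Z)g(\theta,Z)^\top\preceq vI.\tag{7}$$

*Then*

$$\mathbb E\|\bar\theta-\theta^\circ\|_V^2\lesssim\Delta+\frac1\mu\Big(\frac{vp}n+\frac{pG^2}{\rho n^2}\Big).$$

The worst-case bound $G$ enters only the privacy term, and the error is linear in $1/\mu$. Both features are needed for sparse curves, where $G^2/p$ and $1/\mu$ can grow polynomially.

## 3 Differentially Private Functional Linear Regression

As in Li and Cai [2025], we truncate the basis expansion. We use the level

$$p=\Big\lfloor c_*\min\Big\{n^{\frac1{r+1}},\,(nm)^{\frac1{r+s+1}},\,N^{\frac1{r+2}},\,(Nm/\ell^6)^{\frac1{r+s+2}},\,(Nm^3/\ell^6)^{\frac1{2s+3}}\Big\}\Big\rfloor.\tag{8}$$

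If $p$ is below a constant $p_0\ge2$, we output zero. Otherwise set

$$L=4(r+2)\log p,\qquad\tau=p^{-s}+\frac1m,$$

$$D(x)=C_1\Big\{\min\Big(p,\frac1x\Big)+L+\frac{pL^2}{mx}\Big\},\qquad a^{-2}=C_2\Big(1+\frac{L^4}m+\frac{L^4p^{1+s-r}}{m^2}\Big).\tag{9}$$

The constants $C_1,C_2$, and $C_3$ below, are chosen large. After that, $c_*\le1$ is chosen small and $p_0$ large.

**The constraint set.** Let $b^{(j)}$ be the part of $b$ with indices in $(2^j,2^{j+1}]$. Put $R_1=R$ if $s=r$, and $R_1^2=2^{\kappa+2}C_0/c_0$ otherwise. Define

$$\mathcal B=\big\{b\in\mathbb R^p:\|b\|\le R,\ \|b^{(j)}\|\le R_12^{-j(r-s)/2}\text{ for all }j\ge0\big\}.$$

**The estimating function.** Let $\mathbf e(t)=(e_j(t))_{j\le p}$ and $u=(\langle X,e_j\rangle)_{j\le p}$. For $m<\infty$, put $k=\lfloor m/2\rfloor$. We form scores from one half of the measurements and residuals from the other:

$$\hat u=\frac1k\sum_{l=k+1}^{2k}z_l\mathbf e(t_l),\qquad w_l=y-z_lb(t_l)\quad(l\le k).$$

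With $\mathrm i=\sqrt{-1}$, define

$$\Psi_b=\frac1a\operatorname{Im}\prod_{l=1}^k\Big(1+\frac{\mathrm iaw_l}k\Big),\qquad F_b=\Big\{a^2\sum_{l\le k}w_l^2\le k^2\Big\}.\tag{10}$$

For $m=\infty$, put $\hat u=u$ and $\Psi_b=a^{-1}\sin(a(y-\langle u,b\rangle))$, and let $F_b$ be the whole sample space.

Products of the form (10) appear in McLeish's [1974] proof of the martingale central limit theorem. Here the product replaces residual clipping. It is bounded on $F_b$. Since it is affine in each $w_l$, its conditional mean depends only on the true residual $y-\langle X,b\rangle$. Stein's identity then shows that $\mathbb E\Psi_b\hat u$ is an exact scalar multiple of the population least squares gradient.

> **Algorithm 3: Differentially Private FLR**
>
> 1. Apply Algorithm 1 to the vectors $\hat u_i$ of the first $\lfloor n/2\rfloor$ records, obtaining $A$. Use the least $J$ with $2^J\tau\ge2+\sigma^2$, the levels $\tau_j=2^{J-j}\tau$, and $D_j=D(\tau_j)$.
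> 2. For $\theta\in\Theta=A^{-1}\mathcal B$ and $b=A\theta$, define
> $$g(\theta,Z)=A\big(p^{-r}b-\Psi_b\hat u\,\mathbf 1_{E_b}\big),\qquad E_b=F_b\cap\{\|A\hat u\|^2\le D(\tau)\}.$$
> 3. Apply Algorithm 2 to the remaining records, with $\theta_1=0$, $G=R+2\sqrt{D(\tau)}/a$, $v=C_3$ and $\mu=(C_3\tau p^s)^{-1}$.
>
> **Return** $\tilde\beta=A\bar\theta$, padded with zeros.

Besides matrix operations, the algorithm needs at most $n$ projections onto an intersection of $O(\log p)$ convex quadratic constraints.

**Proposition 3.1.** *Algorithm 3 is $\rho$-zCDP.*

We use two conditions on the basis. The first is condition (14) of Li and Cai [2025]. The second is needed only for the lower bound on the fifth term.

**Assumption 3.2** (Regularity). $\sup_t\sum_{j\le q}e_j(t)^2\le C_{\rm reg}q$ for all $q\ge1$.

**Assumption 3.3** (Localization). There are an integer $K\ge3$ and a constant $C_{\rm loc}$ such that, for all $q\ge1$, the span of $\{e_j:q<j\le Kq\}$ contains a function $\phi$ with $\|\phi\|=1$ and $\int|\phi|\le C_{\rm loc}q^{-1/2}$.

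Both conditions hold for compactly supported wavelets, with $\phi=e_{q+1}$. They also hold for the Fourier basis with $K=6$. To see this, multiply the Fejér kernel $\sum_{|j|<q}(1-|j|/q)e^{2\pi\mathrm ijt}$ by $\cos(4\pi qt)$. The product has frequencies in $(q,3q)$, $L^1$-norm at most $1$, and squared $L^2$-norm at least $q/3$.

Below, $\bar c>0$ is a constant that depends only on $r,\kappa$ and the basis. The condition $c_0\le\bar c$ is void when $\kappa=\infty$.

### 3.1 Full Observation

**Theorem 3.4.** *Let $m=\infty$ and $r\ge1$. For any orthonormal basis and any $\kappa\in(1,\infty]$, Algorithm 3 satisfies*

$$\sup_{\mathcal P(r,\kappa)}\mathbb E\,\mathcal R(\tilde\beta)\lesssim n^{-\frac r{r+1}}+(\rho n^2)^{-\frac r{r+2}}.$$

*If Assumption 3.2 holds and $c_0\le\bar c$, the right side is the exact order of $\mathfrak M(n,\infty,\rho)$.*

The lower bound here is that of Li and Cai [2025, Theorem 3.6], and the improvement is in the upper bound. It follows that privacy leaves the order of the risk unchanged exactly when $\rho\gtrsim n^{-r/(r+1)}$.

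### 3.2 Discrete Observation

**Theorem 3.5.** *Under Assumption 3.2, for all $m\ge2$, $r\ge1$ and $\kappa\in(1,\infty]$, Algorithm 3 satisfies*

$$\sup_{\mathcal P(r,\kappa)}\mathbb E\,\mathcal R(\tilde\beta)\lesssim\Phi(\ell^6).$$

For $\epsilon\le1$ and $\delta\le e^{-1}$, the choice $\rho=\epsilon^2/(8\log(1/\delta))$ gives $(\epsilon,\delta)$-DP versions of both upper bounds, by Lemma 2.1.

**Theorem 3.6.** *Under Assumptions 3.2 and 3.3 with $c_0\le\bar c$,*

$$\mathfrak M(n,m,\rho)\gtrsim\Phi(1).$$

*The first four terms of $\Phi(1)$ remain a lower bound without Assumption 3.3, even for estimators that are given $\Sigma$.*

**Proposition 3.7.** *Under Assumption 3.2, a $\rho$-zCDP estimator that is given $\Sigma$ attains the bound of Theorem 3.5 with the fifth term deleted.*

These results locate the phase transitions.

- *Dense sampling.* Let $p_\infty=\min(n^{1/(r+1)},N^{1/(r+2)})$. If $m\ge\ell^6p_\infty^s$, the risk has the full-observation order $p_\infty^{-r}$. If $m=o(p_\infty^s)$, the second or fourth term of $\Phi(1)$ is of larger order.
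- *Sparse sampling with $r\ge s+1$.* The fifth term of $\Phi(1)$ never exceeds the fourth. Knowing $\Sigma$ does not change the exponents.
- *Sparse sampling with $r<s+1$.* The fifth term of $\Phi(1)$ exceeds the fourth exactly when $m^{3r+s+3}<N^{s+1-r}$. For bounded $m$, it is the leading term when $\rho\lesssim n^{-(2r-1)/(r+s+1)}$.

For example, take $r=\kappa=3$ and $m=2$. At $\rho=1$ the rate is $n^{-3/7}$, whether or not $\Sigma$ is known. At $\rho=1/n$ it is, up to logarithms, $n^{-3/8}$ for known $\Sigma$ and $n^{-1/3}$ for unknown $\Sigma$.

The fifth term has a simple interpretation. A rough slope can have a narrow peak, and an unknown covariance must then be learned from the few people who are measured on that peak. Those people carry unusually large influence, which privacy limits.

## 4 Discussion

We have found the exact order of the private minimax risk for fully observed curves, and its exponents for every number $m\ge2$ of independently placed measurements. Several questions remain open.

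The last two terms of (4) are matched only up to logarithms, and we have not optimized the power $\ell^6$. Like the estimator of Li and Cai [2025], ours uses the parameters of the class, so adaptation is not addressed. We do not treat their common design, in which all curves share one grid. Finally, the exact identity for $\mathbb E\Psi_b\hat u$ uses the Gaussian law of $X$, although the errors may be non-Gaussian and asymmetric.

## Appendix A: Proofs for Section 2

### A.1 Proof of Theorem 2.2

The average in $M_j$ has Frobenius sensitivity at most $2D_j/n_j$, and the batches are disjoint. Lemma 2.1 gives privacy. The bound on $\|A\|$ follows from $S_J\succeq\tau_JI$.

We prove by induction that

$$\tfrac12(\Gamma+\tau_jI)\preceq S_j\preceq\tfrac32(\Gamma+\tau_jI).\tag{11}$$

This holds for $j=0$. Condition on the earlier steps and assume (11), so that $A_j(\Gamma+\tau_jI)A_j\preceq2I$. We have $n_j\ge(C/2)D_j\sqrt{p/\rho}$. The error $M_j-A_j\Gamma A_j$ has three parts.

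- The truncation bias has norm at most $1/36$, by (6).
- Each centered summand has norm at most $D_j$ and second moment of norm at most $2D_j$. By the matrix Bernstein inequality [Tropp, 2012], their average has norm above $1/36$ with probability at most $2p\exp(-cn_j/D_j)\le2pe^{-\sqrt p}$.
- With probability at least $1-2e^{-p}$ we have $\|W_j\|\lesssim\sqrt p$ [Vershynin, 2018]. For large $C$, the added noise then has norm at most $1/36$.

Outside an event of probability $4pe^{-\sqrt p}$, therefore, $\|M_j-A_j\Gamma A_j\|\le1/12$. The eigenvalues of $M_j$ are then at least $-1/12$, so $\|(M_j)_+-A_j\Gamma A_j\|\le1/6$. Hence

$$\pm(S_{j+1}-\Gamma-\tau_{j+1}I)\preceq\tfrac16S_j\preceq\tfrac14(\Gamma+\tau_jI)\preceq\tfrac12(\Gamma+\tau_{j+1}I).$$

This is (11) for $j+1$. A union bound gives (11) for $j=J$, which is the claim. ∎

### A.2 Proof of Theorem 2.3

Each step has sensitivity $2G/n$ and costs $2G^2/(n^2\sigma_{\rm w}^2)\le\rho/n$. Composition gives privacy.

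**Step 1: dependence on one record.** Let $Z'$ be an independent copy of $Z$. Consider two laws for $(Z_1,\dots,Z_n,Z',\tilde g_1,\dots,\tilde g_n)$. Under $P$ the algorithm runs on $(Z_1,Z_2,\dots,Z_n)$, and under $Q$ it runs on $(Z',Z_2,\dots,Z_n)$. Let $\Lambda_t$ be $dP/dQ$ restricted to the $n+1$ records and $\tilde g_1,\dots,\tilde g_t$. Put $\chi_t=\mathbb E_Q(\Lambda_t-1)^2$, so that $\chi_0=0$. Define

$$d_t=\frac{\|g(\theta_t,Z_1)-g(\theta_t,Z')\|}{n\sigma_{\rm w}},\qquad d_t^2\le d^2:=\frac{4G^2}{n^2\sigma_{\rm w}^2}\le\frac2n\le1.$$

The conditional second moment of the Gaussian likelihood ratio $\Lambda_t/\Lambda_{t-1}$ under $Q$ is $e^{d_t^2}$. Using $e^x-1\le2x$ on $[0,1]$ and $\Lambda^2\le2+2(\Lambda-1)^2$, we get

$$\chi_t-\chi_{t-1}=\mathbb E_Q\big[\Lambda_{t-1}^2(e^{d_t^2}-1)\big]\le4\mathbb E_Qd_t^2+4d^2\chi_{t-1}.\tag{12}$$

Under $Q$, the record $Z_1$ is independent of $\theta_t$, so $\mathbb E_Q\|g(\theta_t,Z_1)\|^2\le vp$. By symmetry and $\Lambda\le2+(\Lambda-1)^2$,

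$$\mathbb E_Q\|g(\theta_t,Z')\|^2=\mathbb E_P\|g(\theta_t,Z_1)\|^2\le2vp+G^2\chi_{t-1}.\tag{13}$$

Thus $\mathbb E_Qd_t^2\le6vp/(n^2\sigma_{\rm w}^2)+d^2\chi_{t-1}/2$. Substituting in (12),

$$\chi_t\le(1+6d^2)\chi_{t-1}+\frac{24vp}{n^2\sigma_{\rm w}^2}.$$

Since $nd^2\le2$, it follows that for all $t\le n$,

$$\chi_t\lesssim\frac{vp}{n\sigma_{\rm w}^2}\le\min\Big(\frac pn,\frac{vp}{G^2}\Big).\tag{14}$$

**Step 2: one iteration.** Let $\alpha_t=\mathbb E\|\theta_t-\theta^\circ\|^2$ and $\gamma_t=\mathbb E\|\theta_t-\theta^\circ\|_V^2\ge\mu\alpha_t$. These quantities are the same under $P$ and $Q$. By exchangeability, Jensen's inequality, (13) and (14),

$$\mathbb E_P\|\tilde g_t\|^2\le H:=Cvp+p\sigma_{\rm w}^2.$$

By exchangeability, (7) and Cauchy–Schwarz,

$$\mathbb E_P\langle\tilde g_t,\theta_t-\theta^\circ\rangle=\mathbb E_Q\big[\Lambda_{t-1}\langle g(\theta_t,Z_1),\theta_t-\theta^\circ\rangle\big]\ge\gamma_t-\Delta-\sqrt{\chi_{t-1}v\alpha_t}.$$

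The square root is at most $\mu\alpha_t/4+v\chi_{t-1}/\mu$. By (14), the right side is therefore at least $\gamma_t/4+\mu\alpha_t/2-\Delta'$, where $\Delta'=\Delta+Cvp/(\mu n)$.

**Step 3: summation.** Put $\eta_t=2/(\mu(t+1))$. Projection is nonexpansive, so

$$\alpha_{t+1}\le\alpha_t-2\eta_t(\gamma_t/4+\mu\alpha_t/2-\Delta')+\eta_t^2H.$$

Rearranging and multiplying by $t$ gives

$$\frac{t\gamma_t}4\le t\Delta'+\frac\mu4\big\{t(t-1)\alpha_t-t(t+1)\alpha_{t+1}\big\}+\frac H\mu.$$

The middle term telescopes. By convexity, $\mathbb E\|\bar\theta-\theta^\circ\|_V^2\le4\Delta'+8H/(\mu n)$, which is the stated bound. ∎

## Appendix B: Proofs of the Upper Bounds

We treat finite and infinite $m$ together. For $m=\infty$, all terms containing $1/m$ or $1/k$ are zero, and Assumption 3.2 is not used.

If $p<p_0$, the zero estimator has risk at most $R^2\lesssim\Phi(\ell^6)$. So assume $p\ge p_0$. Then $n\ge4$, $\tau\le1$, $L\le4\ell$, $J\lesssim L$, and $p^{-r}\asymp\Phi(\ell^6)$.

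### B.1 Proof of Proposition 3.1

On $F_b$, the product in (10) has modulus at most $e^{1/2}\le2$. Its argument is $\sum_l\arctan(aw_l/k)$. Therefore

$$|\Psi_b|\mathbf 1_{F_b}\le2\min\Big(\frac1a,\ \frac1k\sum_{l\le k}|w_l|\Big).\tag{15}$$

For $m=\infty$ we have $|\Psi_b|\le\min(1/a,|y-\langle u,b\rangle|)$. Also $\|Ap^{-r}b\|\le p^{-r}\tau^{-1/2}R\le R$. Thus $\|g\|\le G$ for arbitrary records and every possible $A$. The two stages use disjoint records, so Theorems 2.2 and 2.3 give privacy. The deterministic batch-size condition of Theorem 2.2 is checked in Section B.2. ∎

### B.2 The scores and the preconditioner

We use three standard moment inequalities, valid for $q\ge2$.

- (M1) A centered Gaussian vector with covariance $\Omega$ satisfies $|U|_q\lesssim\sqrt{\operatorname{tr}\Omega}+\sqrt{q\|\Omega\|}$ (Gaussian concentration).
- (M2) I.i.d. Euclidean vectors satisfy $|\sum_{l\le k}(V_l-\mathbb EV_l)|_q\lesssim\sqrt{qk}\,|V_1|_q$ (symmetrization and the Khintchine–Kahane inequality).
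- (M3) I.i.d. variables in $[0,M]$ satisfy $|\sum_{l\le k}V_l|_q\lesssim k\mathbb EV_1+qM$ (Bernstein's inequality).

For $h\in\mathbb R^p$, let $U_h=\int(X(t)^2+\mathbb E\xi_1^2)h(t)^2dt$. Minkowski's inequality gives $|U_h|_q\lesssim q\|h\|^2$. Given $(X,y)$, the summands of $\hat u$ are i.i.d. with mean $u$. Hence

$$\mathbb E[\langle\hat u,h\rangle^2\mid X,y]\le\langle u,h\rangle^2+U_h/k,\tag{16}$$

and $\Gamma=\mathbb E\hat u\hat u^\top$ satisfies

$$\Sigma_{\le p}\preceq\Gamma\preceq\Sigma_{\le p}+(1+\sigma^2)k^{-1}I\preceq(2+\sigma^2)I.\tag{17}$$

Assumption 3.2 gives $|z_1\mathbf e(t_1)|_q\lesssim\sqrt{qp}$. Applying (M2) conditionally on $X$, and using $k\ge m/3$, yields

$$|\hat u-u|_q\lesssim q\sqrt{p/m}.\tag{18}$$

Let $x\ge\tau$, and let $B\succ0$ satisfy $B(\Gamma+xI)B\preceq2I$. Then $\|B\|^2\le2/x$ and $B\Sigma_{\le p}B\preceq2I$. Since $\operatorname{tr}\Sigma\le1$, we also have $\operatorname{tr}(B\Sigma_{\le p}B)\le2\min(p,1/x)$. By (M1) and (18), $|B\hat u|_L\le\sqrt{D(x)}/e$ when $C_1$ is large. Markov's inequality gives

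$$\mathbb P\{\|B\hat u\|^2>D(x)\}\le e^{-L},\qquad\mathbb E\big[\|B\hat u\|^2\mathbf 1\{\|B\hat u\|^2>D(x)\}\big]\le D(x)e^{-L}.\tag{19}$$

As $D(x)\lesssim pL^2$, condition (6) holds once $p_0$ is large.

We next bound $\bar D$. The levels $\tau_j\ge1/p$ contribute at most $2p$ to $\sum_{j<J}\min(p,1/\tau_j)$. There are at most $(s-1)\log_2p\le3p^{(r-1)/2}$ other levels. Also $JL\lesssim p$. Therefore $\bar D\lesssim p^{(r+1)/2}+pL^2/(m\tau)$. For finite $m$ we have $(m\tau)^2\ge m\tau\ge mp^{-s}$. Using $r\ge1$ and (8),

$$p\bar D^2\lesssim p^{r+2}+L^4p^{s+3}/m\lesssim c_*N,$$

with constants that do not depend on $c_*$. For small $c_*$, Theorem 2.2 applies. Outside an event of probability $4Jpe^{-\sqrt p}\lesssim p^{-r}$,

$$\tfrac23I\preceq A(\Gamma+\tau I)A\preceq2I.\tag{20}$$

Since $\tilde\beta\in\mathcal B$, the loss never exceeds $4R^2$. The exceptional event thus contributes $O(p^{-r})$ to the risk. From now on, condition on an $A$ that satisfies (20).

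### B.3 The estimating function

Write $b^\circ=\beta^*_{\le p}$.

**Lemma B.1.** *We have $b^\circ\in\mathcal B$. Under Assumption 3.2, every $b\in\mathcal B$ satisfies $\sup_tb(t)^2\lesssim L^2(1+p^{1+s-r})$.*

*Proof.* Membership is immediate if $s=r$. Otherwise $s=\kappa$. The $j$th block of $\beta^*$ equals $\beta^*_{>2^j}-\beta^*_{>2^{j+1}}$, so its squared $\Sigma$-norm is at most $4C_02^{-jr}$. By (3), its squared norm is at most $4C_0c_0^{-1}2^{(j+1)\kappa-jr}=R_1^22^{-j(r-s)}$.

For the second claim, Cauchy–Schwarz gives $|b^{(j)}(t)|\lesssim2^{j(1+s-r)/2}$. Sum over the $O(L)$ blocks with $2^j<p$, and add the bounded contribution of the first coordinate. ∎

**Lemma B.2.** *For each $b\in\mathcal B$ there is $\omega_b\in[1/2,3/2]$ such that, for all $h\in\mathbb R^p$ with $\|h\|\le2R$,*

$$\big|\mathbb E[\Psi_b\mathbf 1_{E_b}\langle\hat u,h\rangle]-\omega_b\langle h,\Sigma(\beta^*-b)\rangle\big|\lesssim p^{-r}.\tag{21}$$

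*Moreover, for all $h\in\mathbb R^p$,*

$$\mathbb E[\Psi_b^2\mathbf 1_{E_b}\langle\hat u,h\rangle^2]\lesssim\|h\|_\Sigma^2+\|h\|^2/m.\tag{22}$$

*Proof.* Let $\bar w=y-\langle X,b\rangle=\varepsilon+\langle X,\beta^*-b\rangle$, which has bounded $\psi_2$-norm. Given $(X,y)$, the $w_l$ are i.i.d. with mean $\bar w$ and are independent of $\hat u$. Put $W=\mathbb E[w_1^2\mid X,y]\le2y^2+2U_b$, or $W=\bar w^2$ if $m=\infty$. Then $|W|_q\lesssim q$. For large $C_2$, the number $a\le C_2^{-1/2}$ is small enough that

$$\mathbb Ee^{a|\bar w|}\le3/2,\qquad\mathbb Ee^{a^2W}\le2.\tag{23}$$

*The untruncated mean.* Conditional independence gives $\mathbb E[\Psi_b\hat u\mid X,y]=\psi(\bar w)u$. Here

$$\psi(x)=a^{-1}\operatorname{Im}(1+\mathrm iax/k)^k,\qquad\psi'(x)=\operatorname{Re}(1+\mathrm iax/k)^{k-1},$$

or $\psi(x)=a^{-1}\sin(ax)$ if $m=\infty$. In both cases $|\psi'(x)-1|\le e^{a|x|}-1$. By (23), $\omega_b:=\mathbb E\psi'(\bar w)$ lies in $[1/2,3/2]$.

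Stein's identity states that $\mathbb E[G_1f(G_2)]=\operatorname{Cov}(G_1,G_2)\mathbb Ef'(G_2)$ for a centered Gaussian pair and a smooth $f$ with $f,f'$ of polynomial growth. Applying it conditionally on $\varepsilon$ gives

$$\mathbb E[\Psi_b\langle\hat u,h\rangle]=\omega_b\langle h,\Sigma(\beta^*-b)\rangle.\tag{24}$$

*The truncation error.* Let $m<\infty$. Given the times, each $z_l$ has bounded $\psi_2$-norm. The conditional Minkowski inequality, (M3) and Lemma B.1 give

$$\Big|\sum_{l\le k}w_l^2\Big|_L\lesssim kL+L\Big|\sum_{l\le k}b(t_l)^2\Big|_L\lesssim kL+L^4(1+p^{1+s-r}).$$

By (9), the left side is at most $k^2/(ea^2)$ when $C_2$ is large. Hence $\mathbb P(F_b^c)\le e^{-L}$, and (19) gives $\mathbb P(E_b^c)\le2e^{-L}$. By conditional independence and (23),

$$\mathbb E\Psi_b^2\le a^{-2}\mathbb E(1+a^2W/k^2)^k\le2a^{-2}\lesssim L^4p.$$

The bounds on $\mathbb P(E_b^c)$ and $\mathbb E\Psi_b^2$ also hold for $m=\infty$. Since $|\hat u|_4\lesssim\sqrt p$, Hölder's inequality gives, for $\|h\|\le2R$,

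$$\mathbb E\big|\Psi_b\langle\hat u,h\rangle\mathbf 1_{E_b^c}\big|\lesssim L^2p\,e^{-L/4}=L^2p^{-r-1}\lesssim p^{-r}.$$

Together with (24), this proves (21).

*The second moment.* By (15), $\mathbb E[\Psi_b^2\mathbf 1_{F_b}\mid X,y]\le4W$. By conditional independence and (16), the left side of (22) is at most $4\mathbb E[W(\langle u,h\rangle^2+U_h/k)]$. Cauchy–Schwarz now gives (22). ∎

### B.4 Proof of Theorem 3.5 and the upper bound in Theorem 3.4

We verify (7) with $\theta^\circ=A^{-1}b^\circ$. Let $b=A\theta$ and $h=b-b^\circ$. Since $b-\beta^*=h-\beta^*_{>p}$, condition (2) gives

$$\langle h,\Sigma(b-\beta^*)\rangle\ge\tfrac12\|h\|_\Sigma^2-\tfrac12C_0p^{-r},\qquad\langle b,h\rangle\ge\tfrac12\|h\|^2-\tfrac12R^2.$$

By (21),

$$\langle\mathbb Eg(\theta,Z),\theta-\theta^\circ\rangle\ge\tfrac14\|h\|_\Sigma^2+\tfrac12p^{-r}\|h\|^2-Cp^{-r}.$$

So the first condition of (7) holds with

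$$V=\tfrac14A(\Sigma_{\le p}+p^{-r}I)A,\qquad\Delta\lesssim p^{-r}.$$

We have $\Sigma_{\le p}+p^{-r}I\succeq cp^{-s}I$. This is trivial if $s=r$, and follows from (3) otherwise. By (17), $\Gamma+\tau I\preceq C\tau p^s(\Sigma_{\le p}+p^{-r}I)$. Thus (20) gives $V\succeq\mu I$ for large $C_3$.

For a unit vector $x$, (17) and (20) give $\|Ax\|_\Sigma^2+\|Ax\|^2/m\le2$. Combining (22) with $\|Ap^{-r}b\|\le R$ proves the second condition of (7) for large $C_3$.

It remains to evaluate the bound of Theorem 2.3. We have $\mu^{-1}\asymp1+p^s/m$ and $D(\tau)/\mu\lesssim p(1+L^2p^s/m)$. Multiplying by $a^{-2}$ and using $p^{1+s-r}\le p^s$,

$$\frac{G^2}\mu\lesssim p\Big(1+\frac{L^6p^s}m+\frac{L^6p^{1+2s-r}}{m^3}\Big).$$

Finally, $\mathcal R(\tilde\beta)=\|\tilde\beta-\beta^*\|_\Sigma^2\le8\|\bar\theta-\theta^\circ\|_V^2+2C_0p^{-r}$. Hence

$$\mathbb E\,\mathcal R(\tilde\beta)\lesssim p^{-r}+\frac pn+\frac{p^{s+1}}{nm}+\frac{p^2}N+\frac{L^6p^{s+2}}{Nm}+\frac{L^6p^{2s+3-r}}{Nm^3}.\tag{25}$$

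By (8) and $L\le4\ell$, every term is $O(p^{-r})$. ∎

### B.5 Proof of Proposition 3.7

Delete the fifth entry in (8). Skip Algorithm 1 and take $A=(\Sigma_{\le p}+C_4\tau I)^{-1/2}$ with $C_4=4+3\sigma^2$. By (17), $A(\Gamma+\tau I)A\preceq I$, so (19) holds. The bound $V\succeq\mu I$ follows as before.

Let $a$ be a constant small enough that $\omega=\mathbb E\cos(ay)\ge1/2$ throughout the class. Use

$$g(\theta,Z)=A\Big(p^{-r}b+\cos(ay)\Sigma_{\le p}b-\frac{\sin(ay)}a\,\hat u\,\mathbf 1\{\|A\hat u\|^2\le D(\tau)\}\Big).$$

Since $\|A\Sigma_{\le p}b\|\le R$, we may take $G=2R+\sqrt{D(\tau)}/a$. By Stein's identity, the last two terms in the parentheses have mean $\omega(\Sigma(b-\beta^*))_{\le p}$ when the indicator is omitted. By (19), the indicator changes this mean by $O(\sqrt p\,e^{-L/2})=O(p^{-r})$. The second condition of (7) follows from $A\Gamma A\preceq I$.

The argument of Section B.4 now applies with $G^2\lesssim D(\tau)$. It gives (25) without the last term. ∎

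## Appendix C: Proofs of the Lower Bounds

We prove Theorem 3.6. The case $m=\infty$ is the lower bound of Theorem 3.4.

### C.1 A private van Trees inequality

Consider laws for one record, indexed by $\theta\in\mathbb R^p$ with $\|\theta\|\le1/2$, with square-integrable score $S=S_\theta(Z)$. Assume that expectations of bounded functions of the sample are continuously differentiable, with derivative given by the score. This holds for the smooth, conditionally Gaussian families below.

Let $\nu$ be the prior whose coordinates are independent with density $w^{-1}\cos^2(\pi x/(2w))$ on $[-w,w]$, where $w=1/(2\sqrt p)$.

**Lemma C.1.** *Suppose that one of the following holds uniformly in $\theta$:*

1. *$n\,\mathbb E_\theta\|S\|^2\lesssim p^2$;*
2. *$\mathbb E_\theta(S^\top BS)^{1/2}\le(\iota\operatorname{tr}B)^{1/2}$ for all $B\succeq0$, where $N\iota\lesssim p^2$.*

*Then every $\rho$-zCDP output $M$ satisfies $\mathbb E\|\theta-\mathbb E[\theta\mid M]\|^2\gtrsim1$ for $\theta\sim\nu$.*

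*Proof.* Let $h_\theta(M)=\mathbb E_\theta[\sum_iS_\theta(Z_i)\mid M]$ and $\mathcal I_\theta=\mathbb E_\theta h_\theta h_\theta^\top$. Put $\hat\theta=\mathbb E[\theta\mid M]$. Integration by parts gives

$$p=\mathbb E\langle\hat\theta-\theta,\ h_\theta(M)+\nabla\log\nu(\theta)\rangle.$$

We have $\mathbb E_\theta h_\theta=0$ and $\mathbb E\|\nabla\log\nu\|^2=4\pi^2p^2$. By Cauchy–Schwarz,

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{p^2}{\sup_\theta\operatorname{tr}\mathcal I_\theta+4\pi^2p^2}.$$

In the first case, $\operatorname{tr}\mathcal I_\theta\le n\mathbb E_\theta\|S\|^2\lesssim p^2$.

In the second case, fix $\theta$. Let $Q$ be the law of $M$, and let $Q_{i,z}$ be its law given $Z_i=z$. Joint convexity of the $\chi^2$-divergence and Definition 1.1 with $\alpha=2$ give $\chi^2(Q_{i,z}\|Q)\le e^{2\rho}-1\le9\rho$. Applying Cauchy–Schwarz for each fixed $z$,

$$\operatorname{tr}\mathcal I_\theta=\sum_i\mathbb E_Z\int\langle h_\theta,S(Z)\rangle\,d(Q_{i,Z}-Q)\le3n\sqrt\rho\ \mathbb E(S^\top\mathcal I_\theta S)^{1/2}\le3\sqrt{N\iota\operatorname{tr}\mathcal I_\theta}.$$

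Hence $\operatorname{tr}\mathcal I_\theta\le9N\iota\lesssim p^2$. ∎

By Jensen's inequality, the moment bound in the second condition holds whenever $\mathbb ESS^\top\preceq\iota I$. For the fifth term we will use that it can hold with a much smaller $\iota$.

We also use the Fisher information of a Gaussian family $N(0,\Omega_\theta)$ with $\Omega_\theta\succeq\sigma_0^2I$. With $\partial_x$ the derivative in direction $x$,

$$\mathbb E\langle S,x\rangle^2=\tfrac12\|\Omega_\theta^{-1/2}(\partial_x\Omega_\theta)\Omega_\theta^{-1/2}\|_F^2\le\frac{\|\partial_x\Omega_\theta\|_F^2}{2\sigma_0^4}.\tag{26}$$

### C.2 The common construction

In this appendix, set

$$p=\Big\lceil\min\big\{n^{\frac1{r+1}},\,(nm)^{\frac1{r+s+1}},\,N^{\frac1{r+2}},\,(Nm)^{\frac1{r+s+2}},\,(Nm^3)^{\frac1{2s+3}}\big\}\Big\rceil.\tag{27}$$

Then $p^{-r}\asymp\Phi(1)$, and it suffices to prove a lower bound of order $p^{-r}$. For the claim about the first four terms, omit the fifth entry and take $K=3$.

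Let $\mathcal K=\operatorname{span}\{e_j:p<j\le Kp\}$, and put

$$\lambda=c_1p^{-s},\qquad b_0^2=c_2p^{s-r},\qquad\sigma_0=\sigma/3.$$

Let $s'=s$ if $s>1$, and $s'=\min(\kappa,2)$ if $s=1$. Thus $1<s'\le\kappa$. Let $\Sigma_0$ be diagonal, equal to $\lambda$ on $\mathcal K$, with entries $c_1j^{-s'}$ elsewhere.

All our covariances differ from $\Sigma_0$ only on $\mathcal K$, and lie between $\Sigma_0/2$ and $3\Sigma_0/2$. Summing Assumption 3.2 over dyadic blocks shows that $X=\sum_ju_je_j$, with $(u_j)$ centered Gaussian with such a covariance, has $\sup_t\mathbb EX(t)^2\lesssim c_1$. Fix $c_1$ so that this variance is at most $1$. Condition (3) then holds for $c_0\le\bar c:=c_1/2$. The covariance functions are continuous if the $e_j$ are.

All our slopes lie in $\mathcal K$ and have norm at most $2b_0$. Their tails in (2) vanish for $q\ge Kp$, and are at most $6\lambda b_0^2=6c_1c_2p^{-r}$ otherwise. So (2) holds for small $c_2$. We take $\xi_l\sim N(0,\sigma_0^2)$ and a Gaussian $\varepsilon$ with variance in $[\sigma_0^2,2\sigma_0^2]$. All these models belong to $\mathcal P(r,\kappa)$.

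For each family we will show that every predictor $\hat\zeta$ satisfies

$$\mathcal R_\theta(\hat\zeta)+\mathcal R_{\theta'}(\hat\zeta)\gtrsim p^{-r}\|\theta-\theta'\|^2.\tag{28}$$

Take $\theta,\theta'$ to be independent draws from the posterior given $\hat\zeta$. Then (28) bounds the Bayes risk below by a constant times $p^{-r}\mathbb E\|\theta-\mathbb E[\theta\mid\hat\zeta]\|^2$. It therefore suffices to verify (28) and one condition of Lemma C.1.

### C.3 The first four terms

Suppose the minimum in (27) is attained by one of the first four entries. Fix $\Sigma=\Sigma_0$ and $\varepsilon\sim N(0,\sigma_0^2)$. Let $\beta_\theta=b_0\theta$, where $\theta$ lies in a $p$-dimensional subspace of $\mathcal K$ and $\|\theta\|\le1/2$. The law of $X$ is fixed, so (28) follows from the triangle inequality.

First regard the algorithm as a function of the enlarged records $(X,y,(t_l,\xi_l)_l)$. It remains $\rho$-zCDP. In direction $x$ the score is $b_0\langle X,x\rangle\varepsilon/\sigma_0^2$. Hence $\mathbb ESS^\top\preceq Cp^{-r}I$, and Lemma C.1 applies if $n\le p^{r+1}$ or $N\le p^{r+2}$.

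Next, for $m<\infty$, use the actual records. Given the times, $(y,z_1,\dots,z_m)$ is centered Gaussian with covariance $\Omega_\theta\succeq\sigma_0^2I$. The only entries that depend on $\theta$ are

$$\operatorname{Var}y=\sigma_0^2+\lambda b_0^2\|\theta\|^2,\qquad\operatorname{Cov}(y,z_l)=\lambda b_0\theta(t_l).$$

Averaging (26) over the times gives $\mathbb ESS^\top\preceq Cm\lambda^2b_0^2I\preceq C'mp^{-r-s}I$. So Lemma C.1 applies if $nm\le p^{r+s+1}$ or $Nm\le p^{r+s+2}$.

These cases cover the first four entries of (27). The covariance is the same throughout the family, so the bound also holds when it is known.

### C.4 The fifth term

Now suppose that $m<\infty$ and $Nm^3\le p^{2s+3}$.

**Step 1: the perturbation directions.** Take $\phi\in\mathcal K$ from Assumption 3.3 with $q=p$. The space $\mathcal K\cap\phi^\perp$ has dimension at least $2p-1$. On this space, the quadratic form $x\mapsto\int|\phi|x^2$ has trace at most $C_{\rm reg}Kp\int|\phi|\lesssim\sqrt p$. Its $p$th smallest eigenvalue is therefore $O(p^{-1/2})$. So there is a $p$-dimensional subspace $\mathcal H\subset\mathcal K\cap\phi^\perp$ with

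$$\int|\phi|\,x^2\lesssim p^{-1/2}\|x\|^2\qquad(x\in\mathcal H).\tag{29}$$

**Step 2: the family.** For $\theta\in\mathcal H$ with $\|\theta\|\le1/2$, define

$$\Sigma_\theta=\Sigma_0+\lambda(\phi\theta^\top+\theta\phi^\top),\qquad\beta_\theta=b_0\frac{\phi-\theta}{1-\|\theta\|^2},\qquad\operatorname{Var}\varepsilon=2\sigma_0^2-\frac{\lambda b_0^2}{1-\|\theta\|^2}.$$

The perturbation of $\Sigma_0$ has norm $\lambda\|\theta\|\le\lambda/2$, and $\|\beta_\theta\|\le2b_0$. For small $c_2$, the family meets the requirements of Section C.2. Direct multiplication gives

$$\Sigma_\theta\beta_\theta=\lambda b_0\phi,\qquad\operatorname{Var}y=2\sigma_0^2.\tag{30}$$

Neither quantity depends on $\theta$.

**Step 3: separation.** The map $\theta\mapsto\theta/(1-\|\theta\|^2)$ has a symmetric Jacobian that is at least $I$. Projecting onto $\mathcal H$ therefore gives $\|\beta_\theta-\beta_{\theta'}\|\ge b_0\|\theta-\theta'\|$. Let $P^X_\theta$ be the law of $X$. For any predictor,

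$$\mathcal R_\theta(\hat\zeta)+\mathcal R_{\theta'}(\hat\zeta)\ge\frac12\int\langle X,\beta_\theta-\beta_{\theta'}\rangle^2\,d(P^X_\theta\wedge P^X_{\theta'}).$$

Let $\mathcal E=\operatorname{span}\{\phi,\theta,\theta'\}$, which contains $\beta_\theta-\beta_{\theta'}$. Under both laws, the components of $X$ in $\mathcal E$ and $\mathcal E^\perp$ are independent. The component in $\mathcal E^\perp$ has the same law under both.

After division by $\sqrt\lambda$, the component in $\mathcal E$ is Gaussian in dimension at most three, with covariance between $I/2$ and $3I/2$. Both of its densities are therefore bounded below by an absolute constant on the unit ball. Integrating over that ball gives the lower bound $c\lambda\|\beta_\theta-\beta_{\theta'}\|^2$. This proves (28).

**Step 4: the score.** Condition on the times. By (30), only the covariances among the $z_l$ depend on $\theta$. For $x\in\mathcal H$,

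$$\partial_x\operatorname{Cov}(z_l,z_{l'})=\lambda\{\phi(t_l)x(t_{l'})+x(t_l)\phi(t_{l'})\}.$$

Put $T=\sum_l|\phi(t_l)|$. By (26),

$$\mathbb E[\langle S,x\rangle^2\mid t_1,\dots,t_m]\lesssim\lambda^2T^2\sum_lx(t_l)^2.$$

Let $B\succeq0$ act on $\mathcal H$, with spectral decomposition $\sum_j\eta_jx_jx_j^\top$. Put $f(t)=\sum_j\eta_jx_j(t)^2$. Then $\int f=\operatorname{tr}B$, and (29) gives $\int|\phi|f\lesssim p^{-1/2}\operatorname{tr}B$. By the conditional Jensen inequality and then Cauchy–Schwarz,

$$\mathbb E(S^\top BS)^{1/2}\lesssim\lambda\,\mathbb E\Big[T\Big(\sum_lf(t_l)\Big)^{1/2}\Big]\le\lambda\,(\mathbb ET)^{1/2}\Big(\mathbb E\Big[T\sum_lf(t_l)\Big]\Big)^{1/2}.$$

Here $\mathbb ET\lesssim mp^{-1/2}$, and

$$\mathbb E\Big[T\sum_lf(t_l)\Big]=m\int|\phi|f+m(m-1)\int|\phi|\int f\lesssim m^2p^{-1/2}\operatorname{tr}B.$$

The moment bound in the second condition of Lemma C.1 thus holds with

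$$\iota\lesssim\lambda^2m^3/p\lesssim m^3p^{-2s-1}.$$

Since $Nm^3\le p^{2s+3}$, we have $N\iota\lesssim p^2$. Lemma C.1 and (28) complete the proof. ∎
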